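# The Price of Fast Attention in High-Order Mean Flow Models: Cubic Cost, Order–Step Tradeoff, and a Sharp Step Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Chen, Song and Zhang showed that Second-Order MeanFlow on $n\times n$ images can be approximated in $n^{2+o(1)}$ time, rather than $n^{4+o(1)}$, by replacing small-logit attention with a low-rank factorization. We determine how far this result can be pushed. Our targets are elementary: mirror-symmetric random images, and every stationary binary texture that is a function of white noise but is not itself white.

We first prove that any low-rank sampler needs $\Omega(n^3)$ arithmetic operations to come within a small constant Wasserstein distance of such a target. The bound is unconditional, allows any order, rank and weights, holds in exact real arithmetic, and is attained. For stable samplers of order $K$, the optimal number of steps is $n^{1\pm o(1)}/\sqrt K$.

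We then show that exact softmax attention with constant logit and weight bounds generates the same targets in $\Theta(\log n)$ steps. Finally, we identify this scale as the limit of the efficiency criterion. The fast algorithm extends to $o(\log n)$ steps. At $O(\log n)$ steps low-rank simulation fails unconditionally, and under the Orthogonal Vectors Hypothesis evaluation takes almost quartic time.

## 1 Introduction

Flow matching [LCB+23] generates data by transporting Gaussian noise along a learned velocity field. MeanFlow [GDB+25] learns time averages of this field so that few sampling steps suffice. Each step evaluates a Vision Transformer (ViT), whose attention costs $n^{4+o(1)}$ operations on an $n\times n$ grid of tokens.

Cao, Chen, Song and Zhang [CCSZ25] introduced Second-Order MeanFlow and gave a criterion for avoiding this cost. If the width is $O(\log n)$, entries are bounded by $R=o(\sqrt{\log n})$, and layer normalization does not magnify errors, then the low-rank method of [AS23] approximates the model in $n^{2+o(1)}$ time. Their error analysis treats one step. It leaves open what such a model can generate, and whether more steps or a higher order can make up for its restrictions. This leads to our question:

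> *How much of the speedup survives when the sampler must produce images with correlated pixels?*

We answer it with matching upper and lower bounds.

- **Cubic cost (Theorems 3.2 and 3.3).** The optimal cost of generating our targets with low-rank attention is $\Theta(n^3)$ exact real operations. If the sums over tokens have $p\le n$ bits, it is $\Theta(n^4/p)$.
- **Order–step tradeoff (Corollary 3.4).** For stable low-rank samplers, order $K$ saves a factor $\sqrt K$ in steps, up to $n^{o(1)}$.
- **Expressivity of small logits (Theorem 4.3).** Two softmax layers with arbitrarily small logits can route values between tokens exactly, up to a known scalar. As a result, a second-order sampler with bounded weights and logits generates our targets in $O(\log n)$ steps.
- **Sharp step horizon (Theorems 5.1 and 5.3).** For $R\ge1$, the efficiency criterion extends up to, and not beyond, a number of steps of order
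$$\frac{\log n\cdot\log(\log n/R^2)}{\log\log n}.$$

The resulting step counts are all unconditional.

| Attention | Steps needed for our targets |
|---|---|
| Softmax, unrestricted | $1$ |
| Softmax, constant logit and weight bounds | $\Theta(\log n)$ |
| Low rank, $n^{2+o(1)}$ exact operations per step | $n^{1\pm o(1)}$ |
| The same with $n^{o(1)}$-bit numbers | at least $n^{2-o(1)}$ |

Small-logit attention and its low-rank surrogate agree to superpolynomial accuracy in one step, yet they are exponentially far apart as generators.

**Roadmap.** Section 2 defines the samplers and targets. Section 3 determines the cost of low-rank sampling. Section 4 gives the small-logit construction, and Section 5 locates the horizon. Section 6 discusses implications and scope, and Section 7 concludes. Related work and proofs are in the appendix.

## 2 Preliminary

### 2.1 Notation

Let $n$ be a power of two, $N=n^2$ the number of tokens, and $\ell=\log N$. Logarithms have base two. We write $I(\cdot\,;\cdot)$ for mutual information, $H_2$ for binary entropy, and $x_+=\max(x,0)$. We compare laws of images in $\mathbb R^N$ by
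$$\mathsf d(Y,Y'):=\min_{\text{couplings}}\ \mathbb E\Big[\frac1N\sum_{i=1}^N\min\{1,|Y_i-Y_i'|\}\Big].$$
A lower bound on $\mathsf d$ is also a lower bound on total variation and on per-pixel Wasserstein distance.

### 2.2 High-Order MeanFlow Sampling

**Definition 2.1 (ViT).** A ViT of width $d$ embeds each input row linearly and adds a positional vector. It then applies blocks
$$X\leftarrow X+\mathsf{Attn}(\mathsf{LN}(X)),\qquad X\leftarrow X+\mathsf{MLP}(\mathsf{LN}(X)),$$
followed by a linear output map. Here $\mathsf{Attn}(X)=\operatorname{softmax}(XW_QW_K^\top X^\top)XW_V$, and the arguments of the softmax are the *logits*. The MLP is a row-wise ReLU network. On each row,
$$\mathsf{LN}(x)=\frac{x-\operatorname{mean}(x)}{\sqrt{\operatorname{var}(x)+\tau^2}},\qquad\tau\ge0.$$

The formal model of [CCSZ25] is the case with $\tau=0$, affine MLPs, trivial embeddings and no positional vectors.

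**Definition 2.2 (Order-$K$, $T$-step sampler).** Let $Z_0\in\mathbb R^{N\times c}$ have independent standard Gaussian entries, and let $1=t_0>\dots>t_T=0$. Set
$$Z_r:=Z_{r-1}+\sum_{j=1}^K\frac{(t_r-t_{r-1})^j}{j!}\,\mathsf{ViT}_j(Z_{r-1}\,\|\,t_r\mathbf 1\,\|\,t_{r-1}\mathbf 1),$$
where $\|$ concatenates columns. The image is the first column of $Z_T$.

For $K=2$ this is the update of [CCSZ25].

### 2.3 Target Distributions

**Definition 2.3 (Targets).** Let $\xi$ denote independent uniform signs. All laws below are on $\{\pm1\}^N$.

- A law is *local* if $Y_i=f(\xi_{\pi_1(i)},\dots,\xi_{\pi_\Delta(i)})$ for a fixed Boolean function $f$ and arbitrary maps $\pi_k:[N]\to[N]$.
- The *mirror law* is uniform on left–right symmetric images.
- A *texture* is the $n\times n$ window of a field $Y_v=f((\xi_{v+u})_{u\in\mathbb Z^2})$, where $f$ is fixed and measurable, and the $Y_v$ are not mutually independent.
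- A law is *extensive* if $I(Y_{\mathcal I};Y_{\mathcal J})=\Omega(N)$ for some disjoint sets of tokens $\mathcal I,\mathcal J$.

A *target* is the mirror law or a texture.

**Lemma 2.4 (Informal version of Lemma B.4).** Every target is extensive and can be approximated by local laws.

To *generate* a target means to come within distance $\varepsilon$ of it, for a sufficiently small constant $\varepsilon>0$ depending on the target. For the mirror law, $\varepsilon=0.1$ is small enough. Implicit constants may depend on the target and on $\varepsilon$.

## 3 Cost of Low-Rank MeanFlow

### 3.1 Pooling Formulation

Rank-$k$ attention has output rows
$$\frac{\phi(x_i)^\top\sum_j\phi'(x_j)v_j^\top}{\phi(x_i)^\top\sum_j\phi'(x_j)},\qquad \phi,\phi':\mathbb R^d\to\mathbb R^k.$$
In [AS23, CCSZ25] the features are scaled monomials in the queries and keys. Tokens interact only through the $k(d+1)$ sums over $j$. The following model keeps just this property.

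**Definition 3.1 (Pooling algorithm).** Token $i$ starts with its noise row $z_i$ and runs a straight-line program of $S$ instructions. The program may depend on $i$ and contain arbitrary real constants. Each instruction is one of the following:

- an operation $+,-,\times,/,\sqrt{\ },\max$ or $\operatorname{sgn}$, with undefined results set to zero;
- a *pool*, in which every token submits a number and receives the sum.

The *cost* is $NS$. If the $m\le S$ pooled values are regarded as free variables $s\in\mathbb R^m$, output pixel $i$ is a function $\psi_i(z_i,s)$.

The algorithm has *precision* $p$ if each pooled value is rounded into a fixed set of at most $2^p$ numbers. It has *gain* $G\ge1$ if the pooled values lie in $[-G,G]$ and each $\psi_i(z_i,\cdot)$ is $G$-Lipschitz for $\|\cdot\|_\infty$.

A low-rank sampler whose features use these operations is a pooling algorithm, whatever its order, depth, rank or weights. This includes $\tau=0$ and weights that change between steps. We call the sampler *fast* if each step costs $N^{1+o(1)}$.

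### 3.2 Main Results on Low-Rank MeanFlow

A single pooled real can encode a whole image, so counting transmitted bits gives no bound in exact arithmetic. We instead count the images that tokens can *decode* from the pooled values once their noise is fixed.

**Theorem 3.2 (Lower bound, informal version of Theorem C.3).** A pooling algorithm that generates a target has cost $\Omega(n^3)$. With precision $p$, it has cost $\Omega(n^4/p)$. In particular, a fast sampler needs $n^{1-o(1)}$ steps.

**Theorem 3.3 (Upper bound, informal version of Theorem C.4).** Every target is generated by a first-order sampler with constant width, constant depth, rank-one attention and $O(n)$ steps. Its cost is $O(n^3)$. For $p\le n$, a pooling algorithm of precision $p$ achieves cost $O(n^4/p)$.

Call a low-rank sampler *stable* if each of its networks makes $N^{o(1)}$ pools per step and $\log G\le TN^{o(1)}$. This permits polynomial error growth in every step.

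**Corollary 3.4 (Order–step tradeoff, informal version of Corollary C.5).** For $1\le K\le N$, the least number of steps in which a stable order-$K$ sampler generates a target is $n^{1\pm o(1)}/\sqrt K$.

## 4 Expressivity of Small-Logit MeanFlow

We now return to exact softmax attention. From here on, $1/\ell\le B=o(\ell)$ and $2\le\Gamma\le2^{\ell^2}$.

### 4.1 Tame Samplers

**Definition 4.1 (Tame sampler and horizon).** A sampler is *$(B,\Gamma)$-tame* if:

- its order, number of blocks and MLP depth are $O(1)$;
- its number of channels and all its widths are $O(\ell)$;
- all weights, biases and positional entries lie in $[-\Gamma,\Gamma]$, and $\tau\ge1/\Gamma$;
- all logits lie in $[-B,B]$ on every input.

Its *horizon* is
$$T^*:=\frac{\ell\log(\ell/B)}{\log(\Gamma\ell)}.$$

In the normalization of [AS23], on which the criterion of [CCSZ25] rests, an entry bound $R$ gives $B=R^2$. Taking $\Gamma=\max\{2,R\}$ gives the horizon stated in the introduction. The floor on $\tau$ replaces the assumption that normalization does not magnify errors.

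### 4.2 Exact Routing with Small Logits

Give the tokens distinct addresses $\omega_i\in\{\pm1\}^\ell$. Let $\chi_i$ be the product of the entries of $\omega_i$, and let $D=\operatorname{diag}(\chi)$. For $\beta>0$ and $\pi:[N]\to[N]$, let $A^\pi$ be the softmax matrix with logits $\beta\langle\omega_{\pi(i)},\omega_j\rangle$. Write $A=A^{\mathrm{id}}$.

**Lemma 4.2 (Routing identity, informal version of Lemma D.1).** For every $v\in\mathbb R^N$,
$$(A^\pi DAv)_i=(\tanh\beta)^\ell\,\chi_{\pi(i)}v_{\pi(i)}.$$

Both matrices can be arbitrarily close to uniform, yet all unwanted values cancel exactly. Our acceleration network uses this identity to write a faint copy of the desired image. Our velocity network first erases the initial noise and then amplifies that copy.

**Theorem 4.3 (Informal version of Theorem D.3).** Every target is generated by a $(B,\Gamma)$-tame second-order sampler with $\tau=1$ and $O(1+T^*)$ equal steps.

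## 5 Sharp Efficiency Criteria

### 5.1 Below the Horizon

**Theorem 5.1 (Informal version of Theorem E.1).** A tame sampler with $T=o(T^*)$ steps is approximated to entrywise error $n^{-\omega(1)}$ by a low-rank sampler of total cost $n^{2+o(1)}$.

**Corollary 5.2.** Generating a target with a tame sampler takes $\Theta(1+T^*)$ steps.

*Proof.* Theorem 4.3 gives the upper bound. If $T/T^*\to0$ along a subsequence, Theorem 5.1 gives a pooling algorithm of cost $n^{2+o(1)}$ for the target along that subsequence. This contradicts Theorem C.3. ∎

### 5.2 At the Horizon

By Theorem 3.2, no low-rank sampler of cost $o(n^3)$ can imitate the sampler of Theorem 4.3. This holds even with new weights, and even if only the output law must be close. For evaluation on a given input, a standard hypothesis excludes other algorithms too.

**Theorem 5.3 (Informal version of Theorem E.2).** Assume the Orthogonal Vectors Hypothesis. For every $\zeta>0$, tame second-order samplers with $O_\zeta(1+T^*)$ steps cannot be evaluated to error $1/3$ in time $O(n^{4-\zeta})$.

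## 6 Discussion

**What the efficient regime can generate.** Our results are consistent with the fast algorithm of [CCSZ25], and Theorem 5.1 extends it. They also show its price. Throughout the range of that theorem, the exact model stays a constant distance from every extensive law.

**What higher order buys.** More networks per step provide more pooled values, but no additional sequential depth for decoding them. In the optimal stable construction, order $K$ divides the number of steps by $\sqrt K$ and multiplies the number of network evaluations by $\sqrt K$.

**Practical implications.** Linear-attention image generators such as SANA [XCC+25] include convolutions. Theorem 3.2 gives a reason to include such a component: global low-rank mixing is expensive even for local textures. For stable samplers, local mixing of small radius does not remove the obstruction for mirror symmetry (Remark C.6).

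**Scope.** Theorem 3.2 concerns dense low-rank mixing. It does not apply to sparse attention or to general sampling algorithms, for which the mirror law is easy. Our constructions use the embeddings, positional vectors and nonlinear MLPs of standard ViTs [DBK+21], which the formal definition in [CCSZ25] omits. They also need high precision: Theorem 3.3 uses $\Theta(n)$-bit sums, and for constant $B$, Theorem 4.3 uses signals of size $n^{-\Theta(\log\log n)}$. They establish tightness, and we do not claim that training finds them.

## 7 Conclusion

Low-rank attention lowers the cost of one MeanFlow step from almost quartic to almost quadratic. For generating symmetric or textured images, its optimal total cost is cubic in exact arithmetic and almost quartic at logarithmic precision. Small-logit softmax attention escapes this bound at a sharp step horizon. At the same horizon, the low-rank approximation stops being valid.

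# Appendix

**Roadmap.** Appendix A reviews related work, and Appendix B collects tools. Appendices C, D and E prove the results of Sections 3, 4 and 5.

## A Related Work

**Fast attention.** Feature-map attention appears in [KVPF20]. The polynomial method and its bounded-entry threshold are due to [AA22, AS23], and Theorem E.1 runs that method at higher accuracy. Later conditional lower bounds cover other temperatures and dimensions [GHS+25] and coarse error [HAP+26]. They concern evaluation on worst-case inputs, whereas Theorem 3.2 is unconditional and concerns the output law. Theorem E.2 combines several rescalings of a kernel, an idea used in [ACSS20].

**Communication and real arithmetic.** Finite-precision lower bounds for kernel attention follow from communication complexity [SHT24]. Mutual information as a barrier to distributed sampling goes back to [Wyn75], and information across a cut gives round lower bounds for discrete diffusion in [FRT26]. The finite-precision part of Theorem C.3 is this standard argument.

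For exact arithmetic we use the sign-counting method of [War68, GJ95]. VC dimension was used against one-layer, infinite-precision transformers in [Koz24]. Our upper bound adapts digit extraction from VC-dimension constructions [KS97, BMM98]. What we add is the passage from sign counts to mutual information, and the resulting tight bounds for multi-step sampling.

**Soft and hard attention.** Bounded logits limit the influence of any one token [Hah20]. The remedies in [CC22, YSCA24] use logits that grow with the sequence length, or amplify an output by normalization. Lemma 4.2 keeps the logits small and routes all values at once. Its proof uses the spectrum of the Boolean noise operator [OD14]. We are not aware of an earlier use of this identity for attention.

## B Preliminary

### B.1 Sign Patterns and Information

**Fact B.1 ([War68], in the form given in [GJ95]).** Let $M\ge m\ge1$. Any $M$ real polynomials of degree at most $q\ge1$ in $m$ variables realize at most $(8eqM/m)^m$ sign vectors in $\{-1,0,1\}^M$.

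**Fact B.2.** For jointly distributed sign vectors $Y,Y'$ and disjoint sets $\mathcal I,\mathcal J$,
$$I(Y'_{\mathcal I};Y'_{\mathcal J})\le I(Y_{\mathcal I};Y_{\mathcal J})+\sum_{i\in\mathcal I\cup\mathcal J}H_2(\Pr[Y_i\ne Y'_i]).$$

*Proof.* By the chain rule, the increase is at most $H(Y'_{\mathcal I}\mid Y_{\mathcal I})+H(Y'_{\mathcal J}\mid Y_{\mathcal J})$. Each term is at most the sum of the entropies of the disagreement indicators. ∎

### B.2 ViT Constructions

In every construction, each hidden channel is stored together with its negative. Rows then have mean zero, so $\mathsf{LN}$ multiplies each row by a positive scalar.

**Fact B.3.**

1. With weights in $[-\Gamma,\Gamma]$, a constant-depth ReLU network of width $O(\ell)$ can multiply by any constant of magnitude at most $(\Gamma\ell)^{O(1)}$.
2. With unrestricted weights, $\mathsf{LN}$ can be made to act as $x\mapsto x/\sqrt{1+\|x\|_2^2/C^2}$ for arbitrarily large $C$. This map is 1-Lipschitz for $\|\cdot\|_2$ and tends to the identity uniformly on bounded sets.

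*Proof.* For Part 1, copy $x_+$ and $(-x)_+$ into $\ell$ units each, take a weighted sum, and repeat. For Part 2, add two constant channels $\pm C_1$, set $C^2=2C_1^2+d\tau^2$, and multiply the weights that read the normalized row by $C/\sqrt d$. ∎

### B.3 Target Distributions

**Lemma B.4 (Formal version of Lemma 2.4).** Every target is extensive. For each fixed $\varepsilon>0$ and all large $n$, it is within distance $\varepsilon$ of a local law. The mirror law is local, and its halves have mutual information $N/2$.

*Proof.* The claims about the mirror law are immediate.

Let $Y$ be a texture and let $0<\eta<1/2$. A measurable Boolean function of countably many independent bits can be approximated in probability by functions of finitely many. Hence there is a finite-range field $Y'$ with $\Pr[Y_v\ne Y'_v]\le\eta$. Wrapping its seeds around the $n\times n$ torus affects $O(n)$ pixels and gives a local law.

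Since the pixels of $Y$ are dependent, there are disjoint finite sets $U,V$ with $I(Y_U;Y_V)=\iota_0>0$. Choose $k=\Omega(N)$ translates of $U\cup V$ in the window, so far apart that $Y'$ is independent across them. Let $\mathcal I$ and $\mathcal J$ be the unions of the translates of $U$ and $V$, and put $\nu=|U\cup V|H_2(\eta)$. Then
$$I(Y_{\mathcal I};Y_{\mathcal J})\ge I(Y'_{\mathcal I};Y'_{\mathcal J})-k\nu=k\,I(Y'_U;Y'_V)-k\nu\ge k(\iota_0-2\nu),$$
where the first and third steps use Fact B.2, and the second uses independence. It remains to fix $\eta$ so that $\nu\le\iota_0/4$. ∎

## C Cost of Low-Rank MeanFlow

### C.1 From Lists to Mutual Information

**Lemma C.1.** Let $z,z'$ be independent, and let $s$ depend arbitrarily on both. Suppose $U=\psi(z,s)$ and $V=\psi'(z',s)$ take finitely many values. Suppose also that for all fixed $z,z'$, the ranges $\mathcal L(z)$ of $\psi(z,\cdot)$ and $\mathcal L'(z')$ of $\psi'(z',\cdot)$ have size at most $2^W$. Then $I(U;V)\le2W$.

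*Proof.* Let $a(u)=\Pr[u\in\mathcal L(z)]$ and $b(v)=\Pr[v\in\mathcal L'(z')]$. Each has total mass at most $2^W$. Normalize them to probability vectors $\bar a,\bar b$. Then
$$\Pr[U=u,V=v]\le a(u)b(v)\le2^{2W}\bar a(u)\bar b(v),$$
where the first step holds because $U\in\mathcal L(z)$, $V\in\mathcal L'(z')$, and the two lists are independent.

So the law of $(U,V)$ has KL divergence at most $2W$ from a product law. Mutual information is the minimum of this divergence over product laws. ∎

### C.2 Counting Decodable Images

**Lemma C.2.** Fix the noise of a pooling algorithm. As $s$ ranges over $\mathbb R^m$, the vector $(\operatorname{sgn}\psi_i(z_i,s))_{i\le N}$ takes at most $2^{m(4S+\ell+5)}$ values.

*Proof.* Assume $m\ge1$, and fix a token. Introduce a variable $v_j$ for each of its non-pool instructions. Let $P$ be a polynomial of degree at most $q\ge1$ in $s,v_1,\dots,v_j$.

We claim that, along the computation, the sign of $P$ is determined by the signs of at most five polynomials of degree at most $2q$ in $s,v_1,\dots,v_{j-1}$. Write $P[x]$ for the result of substituting $x$ for $v_j$. The operands $a,b$ below are constants or earlier variables.

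- If $v_j=a\pm b$ or $v_j=ab$, substitute.
- If $v_j=\max(a,b)$, use $a-b$, $P[a]$ and $P[b]$.
- If $v_j=\operatorname{sgn}a$, use $a$, $P[-1]$, $P[0]$ and $P[1]$.
- If $v_j=a/b$, use $b$, $P[0]$ and $b^qP[a/b]$.
- If $v_j=\sqrt a$, reduce $P$ modulo $v_j^2-a$ to $P_0+P_1v_j$. Use $a$, $P[0]$, $P_0$, $P_1$ and $P_0^2-aP_1^2$. For $a>0$, the last polynomial compares the magnitudes of the two summands.

This proves the claim. Apply it backwards from the output. The signs of all $N$ pixels are then determined by $N5^S$ polynomials in $s$ of degree at most $2^S$. By Fact B.1, they take at most $(8eN10^S)^m\le2^{m(4S+\ell+5)}$ values. ∎

### C.3 The Lower Bound

**Theorem C.3 (Formal version of Theorem 3.2).** Let $Y^*\in\{\pm1\}^N$ satisfy $I(Y^*_{\mathcal I};Y^*_{\mathcal J})\ge\iota N$ for disjoint $\mathcal I,\mathcal J$. Suppose a pooling algorithm outputs $Y$ with $\mathsf d(Y,Y^*)\le\varepsilon\le1/4$. Put $\alpha=\iota-H_2(\varepsilon+1/N)$. Then:

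1. $\alpha N\le2m(4S+\ell+5)$.
2. With precision $p$, $\alpha N\le2mp$.
3. With gain $G$, $\alpha N\le2m\log(3G^2N)$.

Parts 2 and 3 hold even if tokens may apply arbitrary measurable operations.

*Proof.* **Parts 1 and 2.** Let $\widehat Y_i=1$ if $Y_i\ge0$, and $\widehat Y_i=-1$ otherwise. If $\widehat Y_i\ne Y_i^*$, then $|Y_i-Y_i^*|\ge1$. So under an optimal coupling, the average disagreement probability is at most $\varepsilon$. Fact B.2 and concavity of $H_2$ give
$$I(\widehat Y_{\mathcal I};\widehat Y_{\mathcal J})\ge\alpha N.$$
Apply Lemma C.1 to the noise rows in $\mathcal I$ and in $\mathcal J$. In Part 1, Lemma C.2 gives $W=m(4S+\ell+5)$. In Part 2, $s$ lies in a fixed set of size at most $2^{mp}$, so we can take $W=mp$.

**Part 3.** Round the true vector $s$ toward zero to multiples of $1/(GN)$, and evaluate each $\psi_i$ at the rounded vector. Pixels move by at most $1/N$. The rounded vector has at most $(3G^2N)^m$ possible values, so the same argument applies. ∎

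When $\alpha=\Omega(1)$, Part 1 and $m\le S$ give $S=\Omega(\sqrt N)$. Hence the cost is $NS=\Omega(n^3)$. Part 2 gives $NS\ge Nm=\Omega(n^4/p)$. For the mirror law, $\iota=1/2$ and $H_2(0.1)<0.47$.

### C.4 The Matching Construction

**Theorem C.4 (Formal version of Theorem 3.3).** Fix a local law and integers $1\le b\le n$ and $1\le K\le N$.

1. A pooling algorithm with precision $b$ and $S=O(N/b+b)$ samples the law exactly.
2. An order-$K$ sampler with $T=O(N/(Kb)+b)$ comes within distance $o(1)$ of it. Its networks have constant width and depth, and have $W_Q=W_K=0$. It can be evaluated with one pool per network per step, and with gain $N^{O(T)}$.

*Proof.* **Part 1.** Token $j$ obtains its seed, written as a bit $\xi_j\in\{0,1\}$, from the sign of one noise coordinate. Split the tokens into $\lceil N/b\rceil$ groups of size at most $b$. Let $o_j\in[b]$ be the position of $j$ in its group.

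Make one pool per group. Its members submit $\xi_j4^{-o_j}$, and all other tokens submit zero. The sum has at most $2^b$ possible values. Token $i$ has $\Delta$ registers, initially zero. It adds the sum to register $k$ exactly when $\pi_k(i)$ belongs to the group.

Next, repeat the following $b$ times on each register $x$:
$$u\leftarrow\min\{1,(6x-\tfrac12)_+\},\qquad x\leftarrow4x-u.$$
If the leading base-four digit of $x$ is one, then $x\ge1/4$. Otherwise $x<1/12$. So $u$ equals that digit, and the update removes it. The token saves the digit from iteration $o_{\pi_k(i)}$, and finally applies $f$ to its saved digits.

**Part 2.** First omit normalization. Use equal steps, so the step number is the affine function $T(1-t_r)$ of the input. Store group numbers, offsets and $4^{-o_j}$ in the positional vectors. With probability $1-o(1)$, all noise entries have magnitude in $[N^{-2},\ell]$.

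On this event, every test in Part 1 is computed exactly by a ramp of slope $N^{O(1)}$. Selecting between two bounded values according to a bit is also a constant-size ReLU expression. Thus initialization, pooling, extraction and output, selected by the step number, fit in two constant-size MLPs. Between them, uniform attention with value weight $N$ performs the pool.

In a pooling step, the $K$ networks handle $K$ different groups, and their increments add. Network 1 performs all other steps. Network $j$ multiplies its intended increment by $j!(-T)^j$, which cancels its coefficient in Definition 2.2.

Restore normalization using Fact B.3(2). The sampler is a finite composition of continuous maps and the event above is bounded, so the error tends to zero as $C\to\infty$. Clip submitted values to $[0,1]$. Then pooled values are at most $N$, and each step is $N^{O(1)}$-Lipschitz in the state and the pooled values. This gives the gain bound. ∎

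Theorem 3.3 follows from Lemma B.4, using Part 2 with $K=1$ and $b=n$, and Part 1 with $b=p$.

**Corollary C.5 (Formal version of Corollary 3.4).** Every stable order-$K$ sampler that generates a target has $KT^2\ge N^{1-o(1)}$. For $K\le N$, one exists with $KT^2=O(N)$.

*Proof.* For the lower bound, substitute $m\le KTN^{o(1)}$ and $\log G\le TN^{o(1)}$ into Theorem C.3(3). For the upper bound, take $b=\lceil\sqrt{N/K}\rceil$ in Theorem C.4(2). ∎

**Remark C.6 (Local mixing).** Suppose each step may also mix tokens within distance $w$. If $Tw<n/6$, then for fixed $s$ the left and right thirds of the image depend on disjoint noise. Lemma C.1 and the proof of Theorem C.3(3) therefore still apply. For $K,w=n^{o(1)}$, a stable sampler still needs $n^{1-o(1)}$ steps to reach a small constant distance from the mirror law.

## D Expressivity of Small-Logit MeanFlow

### D.1 The Routing Identity

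**Lemma D.1 (Formal version of Lemma 4.2).** Let $\rho=\tanh\beta$. Then $ADA=\rho^\ell D$. Consequently $(A^\pi DAv)_i=\rho^\ell\chi_{\pi(i)}v_{\pi(i)}$ for every $\pi$ and $v$.

*Proof.* The addresses exhaust the cube, so
$$A_{ij}=\prod_{k=1}^\ell\frac{1+\rho\,\omega_{ik}\omega_{jk}}2.$$
For $U\subseteq[\ell]$, let $e_U(i)=\prod_{k\in U}\omega_{ik}$. These vectors form a basis, with $Ae_U=\rho^{|U|}e_U$ and $De_U=e_{[\ell]\setminus U}$. Hence
$$ADAe_U=\rho^{|U|}\rho^{\ell-|U|}e_{[\ell]\setminus U}=\rho^\ell De_U.$$
Finally, row $i$ of $A^\pi$ is row $\pi(i)$ of $A$. ∎

### D.2 The Velocity Network

**Lemma D.2 (Amplifier).** Fix a constant $C_0$. There are $T=O(1+T^*)$ and a tame network $\mathsf{ViT}_1$ with $\tau=1$, which changes only the image channel $y$, with the following property.

Use $T$ equal steps. Suppose that at every step $\mathsf{ViT}_2$ outputs the same number $w\in[-1,1]$ in the image channel of a given token.

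- If $|w|\ge(B/\ell)^{C_0\ell}$ and initially $|y|\le\ell$, then finally $1-1/\ell\le y\operatorname{sgn}w\le1+1/\ell+|w|$.
- If $w=0$ and initially $y=0$, then finally $y=0$.

*Proof.* Set
$$g=(\Gamma\ell)^2,\qquad J=\lceil C_0T^*/2\rceil+3,\qquad T=4J+2.$$
Since $T^*\le2\ell$, we have $T\le g$ for large $n$.

Let $\operatorname{clip}(x,a)$ be the projection of $x$ onto $[-a,a]$. The network embeds $(y,t_r,1)/g$ and has zero attention. Normalization multiplies this row by a factor $\lambda$. While $|y|\le\ell$, we have $0\le1-\lambda\le\ell^2/g^2\le1/g$.

The MLP computes the positively homogeneous function
$$(y,t,u)\mapsto-Tg\,\big(\operatorname{clip}(gy,(u-2t)_+)-y\big),$$
which is possible by Fact B.3(1). With $\theta=w/(2T^2)$, one step becomes
$$y\leftarrow(1-\lambda)y+\lambda\operatorname{clip}(gy,(1-2t_r)_+)+\theta.$$
This preserves $|y|\le\ell$, and it proves the second claim.

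For the first claim, assume $w>0$ by symmetry. Since $(B/\ell)^{C_0\ell}=g^{-C_0T^*/2}$ and $T\le g$, we have $\theta\ge g^{-J}$.

**Part 1: Erasing the noise.** In the first $T/2$ steps the clip vanishes. After them,
$$y\ge\theta-\ell g^{-T/2}\ge\theta/2.$$

**Part 2: Amplifying the signal.** In the next $2J$ steps the clipping level is at least $2/T$. So each new value is at least $\min\{gy/2,\,1/T\}$. Since $(g/2)^{2J}\theta/2\ge1/2$, these steps end with $y\ge1/T$.

**Part 3: The last step.** Now $t_T=0$ and $gy\ge1$. The output is $(1-\lambda)y+\lambda+\theta$, which lies in $[1-1/g,\ 1+\ell/g+\theta]$. ∎

### D.3 The Acceleration Network

**Theorem D.3 (Formal version of Theorem 4.3).** For every local law $Y^*$, there is a $(B,\Gamma)$-tame second-order sampler with $\tau=1$ and $O(1+T^*)$ equal steps whose image $Y$ can be coupled with $Y^*$ so that $\|Y-Y^*\|_\infty=o(1)$ with probability $1-o(1)$.

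*Proof.* The state has an image channel $y$ and a seed channel $z$, which is never updated. Work on the event that $2N^{-2}\le|z_i|\le\ell$ and initially $|y_i|\le\ell$ for all $i$. It has probability $1-o(1)$. Define $Y^*$ from the independent uniform signs $\xi_j=\chi_j\operatorname{sgn}z_j$.

**Part 1: Construction.** Let $d=\Theta(\ell)$ be the width, and set
$$\beta=\frac B{2d},\qquad\rho=\tanh\beta,\qquad\delta=\frac{\rho^\ell}{N^2}.$$
The network $\mathsf{ViT}_2$ embeds $\delta z_i$. Its positional vector lists $\omega_i$, $\chi_i$ and $\omega_{\pi_1(i)},\dots,\omega_{\pi_\Delta(i)}$. It has $O(1)$ further channels, initially zero.

All positional vectors have the same norm. On them alone, $\mathsf{LN}$ divides by a constant $s_0\in[1,\sqrt2]$. We multiply all weights that read normalized rows by $s_0$. Ignoring the remaining effect of normalization, the network does the following.

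1. The first attention layer writes $u=\delta Az$.
2. The first MLP writes $|u_i+\chi_i|-|\chi_i|=\chi_iu_i$.
3. For each $k\le\Delta$, one more attention layer writes $A^{\pi_k}Du$. By Lemma D.1, its $i$-th entry is $\delta^2N^2\chi_{\pi_k(i)}z_{\pi_k(i)}$.
4. The last MLP applies $x\mapsto\delta^2\tilde f(x/\delta^2)$ to these $\Delta$ numbers. The output map sends the result to the image channel.

Here $\tilde f$ clips each coordinate to $[-1,1]$ and then applies
$$x\mapsto\sum_{\sigma\in\{\pm1\}^\Delta}f(\sigma)\,(\langle\sigma,x\rangle-\Delta+1)_+.$$
Thus $\tilde f(x)=f(\operatorname{sgn}x)$ whenever all $|x_k|\ge1$. The rescaling in step 4 only shrinks biases, so the weights obey the bound $\Gamma$. Normalized rows have norm at most $\sqrt d$, so on every input the logits are at most $\beta s_0^2d\le B$ in magnitude.

**Part 2: Normalization error.** All non-positional channels have magnitude $O(\delta\ell)$. Each sublayer therefore sees its rows multiplied by factors $1+O(\delta^2\ell^2)$. This changes logits by $O(\delta^2\ell^3)$, and attention weights by factors $1+O(\delta^2\ell^3)$. The formula in step 2 is positively homogeneous, so it is affected only by the row factor.

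Each of steps 1–3 thus adds error $O(\delta^3\ell^4)$. Averaging and sign changes do not enlarge earlier errors. So the inputs of step 4 are
$$\delta^2\big(N^2\chi_{\pi_k(i)}z_{\pi_k(i)}+o(1)\big).$$
They have signs $\xi_{\pi_k(i)}$ and magnitudes at least $\delta^2$. The output is therefore exactly $\delta^2Y_i^*$, at every step.

**Part 3: Amplification.** Since $\rho\ge\beta/2$ and $\ell/B\to\infty$, we have $\delta^2\ge(B/\ell)^{C_0\ell}$ for a constant $C_0$. Now apply Lemma D.2. ∎

**Remark D.4.** As $\beta\to\infty$, $(A^\pi v)_i\to v_{\pi(i)}$. With unrestricted weights and Fact B.3(2), one network can therefore compute the velocity $y_i-Y_i^*$ up to $o(1)$ with high probability. This gives the first row of the table in Section 1.

## E Sharp Efficiency Criteria

### E.1 Fast Simulation Below the Horizon

**Theorem E.1 (Formal version of Theorem 5.1).** For every $(B,\Gamma)$-tame sampler with $T=o(T^*)$, there is a sampler of rank $N^{o(1)}$ and total cost $N^{1+o(1)}$ whose output differs from it by $N^{-\omega(1)}$ entrywise, on every input.

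*Proof.* Let
$$\Lambda=\ell/B,\qquad\gamma=\Big(\frac1{\log\Lambda}+\frac T{T^*}\Big)^{1/2}=o(1),\qquad q=\lceil\gamma\ell\rceil.$$
For large $N$ we have $B\le q$ and $e^3/\gamma\le\sqrt\Lambda$. Replace $\exp$ by its degree-$q$ Taylor polynomial.

**Part 1: Cost.** Expanding into monomials gives rank
$$\binom{d+q}q=2^{O(\ell\gamma\log(1/\gamma))}=N^{o(1)}.$$
Since $T=O(\ell)$, the total cost is $N^{1+o(1)}$.

**Part 2: Error.** On $[-B,B]$, the relative error of the polynomial is at most
$$e^{2B}\Big(\frac{eB}q\Big)^q\le\Big(\frac{e^3}{\gamma\Lambda}\Big)^q\le\Lambda^{-q/2},$$
where the first step uses $B\le q$ and $q\ge\gamma\ell$, and the second uses $e^3/\gamma\le\sqrt\Lambda$. Values have magnitude at most $\Gamma d$. So on every input, each attention output changes by $O(\Gamma d\Lambda^{-q/2})$.

The map $\mathsf{LN}$ is $1/\tau$-Lipschitz for $\|\cdot\|_2$, and its outputs have norm at most $\sqrt d$. Softmax is 2-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Hence every exact sublayer is globally $(\Gamma\ell)^{O(1)}$-Lipschitz. Propagating the errors through $O(T)$ sublayers bounds the final error by $(\Gamma\ell)^{O(T)}\Lambda^{-q/2}$.

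By the definitions of $\gamma$ and $T^*$,
$$q\log\Lambda\ge\gamma^{-1}\big(\ell+T\log(\Gamma\ell)\big).$$
The final error is therefore $N^{-\omega(1)}$. ∎

### E.2 Hardness at the Horizon

The Orthogonal Vectors problem [Wil05] asks whether two given sets of $M$ vectors in $\{0,1\}^h$ contain an orthogonal pair, one vector from each set. We assume the following hypothesis directly: for every $\zeta>0$, there is a constant $c_0$ such that no $O(M^{2-\zeta})$-time algorithm solves the problem for $h=\lceil c_0\log M\rceil$.

**Theorem E.2 (Formal version of Theorem 5.3).** Assume this hypothesis, and let $B$ and $\Gamma$ be efficiently computable. For every $\zeta>0$ there is a constant $C$ such that no $O(n^{4-\zeta})$-time algorithm solves the following task. Given a $(B,\Gamma)$-tame second-order sampler with $d\le C\ell$ and $T\le C(1+T^*)$, and an input with $\operatorname{polylog}(n)$-bit entries, compute the image to entrywise error $1/3$.

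*Proof.* Take an instance with $h=\lceil c_0\log M\rceil$. Let $N$ be the least power of four with $N\ge M(h+2)$. For a parameter $\beta=\Theta(B/\ell)$ fixed below, write
$$\varphi(x):=\prod_{u=1}^h\big(e^{\beta u/h}-x\big)=\sum_{k=0}^hc_kx^k.$$
Then $|c_k|\le4^h$ and $\varphi(e^{\beta u/h})=0$ for $u\in[h]$. Moreover,
$$\varphi(1)\ge(\beta/h)^h\,h!\ge(\beta/e)^h.$$

The input has query, key and value channels. Each vector $\mathbf a$ of the first set gets a token with query $\mathbf a$. Each vector $\mathbf b$ of the second set gets $h+1$ tokens, with keys $(k/h)\mathbf b$ and values $4^{-h}c_k$ for $0\le k\le h$. All other entries, including the image channel, are zero, except for one padding channel that makes every squared row norm equal to $2h+1$.

The network $\mathsf{ViT}_2$ has one attention layer, uses $\tau=1$, and ignores the image and time channels. Its normalization multiplies all rows by the same $\lambda_0\in[2^{-1/2},1]$. Let $W_Q$ and $W_K$ be coordinate projections times a power of two whose square lies in $[B/(4d),B/d]$. The network is tame, and its logits are $\beta k\langle\mathbf a,\mathbf b\rangle/h$, which defines $\beta$.

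In the image channel of token $\mathbf a$, it outputs
$$w_{\mathbf a}=\frac{\lambda_04^{-h}}{Z_{\mathbf a}}\sum_{\mathbf b}\varphi\big(e^{\beta\langle\mathbf a,\mathbf b\rangle/h}\big)=\frac{\lambda_04^{-h}\varphi(1)}{Z_{\mathbf a}}\,\#\{\mathbf b:\langle\mathbf a,\mathbf b\rangle=0\},$$
where $Z_{\mathbf a}\le Ne^B$ is the softmax denominator. So $w_{\mathbf a}=0$ if $\mathbf a$ has no orthogonal partner. Otherwise $(B/\ell)^{C_0\ell}\le w_{\mathbf a}\le1$ for a constant $C_0$.

By Lemma D.2, the final pixel is $0$ in the first case and at least $1-1/\ell$ in the second. The sampler is $(\Gamma\ell)^{O(T)}$-Lipschitz, as in Theorem E.1. Hence rounding its input to $\operatorname{polylog}(n)$ bits changes the image by $o(1)$.

An evaluation to error $1/3$ would thus decide the instance in time $M^{2-\zeta/2+o(1)}$, where we may assume $\zeta<1$. For large $c_0$ this contradicts the hypothesis. ∎
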